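# Hiding a Rare Component in a Mixture of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate the span of the centers of a mixture of $T$ product distributions on $\{-1,1\}^n$ when the mixing weights are skewed. Chaudhuri and Rao do this with pairwise correlations, and lose about $T$ coordinates of each difference between centers. They show that pairwise correlations cannot do better, which leaves open what higher-order correlations can achieve.

We determine, up to factors polynomial in $t$, how far from the origin a component of weight $w$ can lie when all correlations of order at most $2t$, or at most $2t+1$, vanish. The largest squared distance is
$$R=\min\Big\{T,\;\; w^{-1/t},\;\; \big(T\,w^{-(t-1)/t}\big)^{1/(2t-1)}\Big\}.$$
The same quantity governs computation. For fixed $t\ge2$, we find in time $\tilde O(n^{2t})\,\mathrm{poly}(T/w)$ a subspace of dimension $\mathrm{poly}(T/w)$ within squared distance $O(R)$ of every center of weight at least $w$. For $n\ge 200T$, a statistical query algorithm whose error is a small multiple of $R$ must have cost $\Omega((n/T)^{2t+2})$, even if it may output $n/20$ dimensions.

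In particular, no statistical query algorithm of cost polynomial in $n$, $T$ and $1/w_{\min}$ finds such a subspace with error $T^{1-\beta}\,\mathrm{polylog}(n/w_{\min})$, for any $\beta>0$. With unlimited time, polynomially many samples give error $O(\log(1/w_{\min}))$.

## 1 Introduction

Many algorithms for learning a mixture of distributions begin by looking for a low-dimensional subspace that nearly contains the centers. Projection onto this subspace removes most of the noise and keeps the components apart. The task is hardest for a rare component, which contributes little to any average over the mixture. For components of bounded variance, a singular value decomposition locates a center of weight $w$ only to within squared distance $O(1/w)$ [AM05].

There are two ways to improve on this. One is to use moments of order $O(t)$, which reduce the error to $w^{-O(1/t)}$ at a price in running time [HL18, KSS18, DKS18]. The other, due to Chaudhuri and Rao [CR08], uses the independence of the coordinates within each component. For a mixture of $T$ product distributions, their subspace retains nearly all of the squared distance between two centers, apart from the contribution of the $O(T\log\Lambda)$ largest coordinates. The weights enter only through the logarithm. On the hypercube, this is a loss of about $T$ in squared distance.

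It is natural to hope for both improvements at once: a polynomial-time algorithm with error $T^{0.01}$ times a logarithmic function of the weights. The known examples are consistent with this hope. The Hadamard code, used in [CR08] to show that linear correlations must lose $\Omega(T)$ coordinates, is exposed by correlations of order three. The dual BCH code survives all correlations of order up to $2t+1$, but it hides a squared distance of only about $T^{1/t}$.

In this paper, we show that the two improvements cannot be combined by a statistical query (SQ) algorithm. For every fixed $t$, we construct a mixture of $T$ binary product distributions that has no correlations of order up to $2t+1$, although one component lies at squared distance $\Omega(T)$ from all the others. All weights are inverse polynomial in $T$.

We also find the whole trade-off between the hidden distance, the weight and the number of components. For fixed $t$ it has three regimes.

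| Weight of the component | Order of the largest hidden squared distance |
|---|---|
| $w\ge 1/T$ | $w^{-1/t}$ |
| $T^{-2t}\le w\le 1/T$ | $(Tw^{-(t-1)/t})^{1/(2t-1)}$ |
| $w\le T^{-2t}$ | $T$ |

For $t\ge 2$, the middle regime lies below both familiar bounds. For example, when $t=2$ and $w=T^{-2}$, both $T$ and $w^{-1/t}$ equal $T$, while the answer is $T^{2/3}$. We give an algorithm that attains the trade-off on every mixture of binary product distributions, with no separation or spreading assumption. Its output dimension is polynomial in $T/w$.

Two observations underlie these results. The first is that a positive mixture can simulate a derivative. Give a component the mean $\lambda$ on all but one of $m$ coordinates, and average over the exceptional coordinate. The correlations of order $a$ are then $\lambda^a+\theta a\lambda^{a-1}$, where $\theta$ may have either sign. A quadrature rule for derivatives can therefore cancel the correlations of a distant component. This takes $O(tm)$ components, where a code takes about $m^t$.

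The second observation is that the components which hide a center must themselves be hidden. We apply one moment inequality to all of them, and find that after a few coordinates are deleted they are too short to hide much. This gives the middle regime.

### Related Work

Feldman, O'Donnell and Servedio [FOS08] learn mixtures of binary product distributions in time $n^{O(T^3)}$. Faster algorithms are known when the span of the centers is incoherent [JO14, SW15]. For spherical Gaussians, second moments already determine this span [VW04], so nothing can be hidden.

The closest construction to ours is that of Chen and Moitra [CM19]. They give a non-uniform mixture of $T$ product distributions that is $\Omega(\sqrt T)$-wise uniform. It shows that fractional centers can evade Rao's bound [Rao47] on orthogonal arrays, a phenomenon we also exploit. Their SQ lower bound concerns density estimation to error $T^{-\Omega(\sqrt T)}$. Ours concerns a distant component that is statistically easy to find.

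The closest lower bounds for distant components use equal or nearly equal weights. Diakonikolas, Kane, Pittas and Zarifis [DKPZ23] prove an SQ bound of $n^{\Omega(t)}$ at separation $T^{\Theta(1/t)}$ for Gaussians with an unknown bounded covariance. Carpentier and Verzelen [CV26] use dual BCH codes to prove low-degree lower bounds for binary product mixtures. Their mixtures match $2t+1$ moments and have squared separation $O(T^{1/t})$. In both works the exponent of $T$ tends to zero as $t$ grows. In ours it stays equal to one.

If the number of components is unrestricted, our extremal question is essentially to maximize the probability that $2t$-wise independent bits all equal one [BGP12, PYY11]. The first regime of the table is thus known. To our knowledge, the other two are new for $t\ge2$.

We borrow several tools. The code is a coset of the usual limited-independence sample space [ABI86]. The passage from vanishing correlations to an SQ lower bound is standard [BFJ+94, CM19, DKS22]. Testing a moment inequality against the points of a finite support is the idea used to bound Euclidean subspaces of $\ell_p^T$ [BDG+77]. Our algorithm re-estimates the diagonal of a second-moment matrix, as in factor analysis and heteroskedastic PCA [ZCW22].

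### Discussion

**The Spreading Condition.** Our lower bound does not depend on centers that differ in only a few coordinates. It holds even when every two centers differ noticeably on $\Omega(T)$ coordinates (Corollary 4). So the factor $T$ in the spread of Theorem 1 of [CR08] cannot be replaced by $T^{1-\beta}$ by any SQ algorithm of polynomial cost.

**Scope.** Our results concern binary product distributions, and we do not know whether they extend to axis-aligned Gaussians. The computational bounds are in the SQ model. Our example has one component far from all the others, but it also has pairs of nearby components. It therefore does not show that the all-pairs separation in Theorem 2 of [CR08] is necessary. A remark in Section 4.2 shows that a nearby pair is unavoidable in examples of this kind.

## 2 A Summary of Our Results

We write $x^f$ for coordinate $f$ of a vector $x$, and $x^A=\prod_{f\in A}x^f$ for a set $A$ of coordinates. The all-ones vector is $\mathbf 1$, and $e_f$ is a coordinate vector. Norms are Euclidean for vectors and spectral for matrices. Throughout, $t\ge1$ and $T\ge2$ are integers and $0<w\le 1/2$.

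**Mixtures and Centers.** A product distribution $D_i$ on $\{-1,1\}^n$ is determined by its center $\mu_i=\mathbf E_{D_i}[x]\in[-1,1]^n$. A mixture is a distribution $\mathcal D=\sum_iw_iD_i$, and $w_{\min}$ is its least weight.

**Correlations.** The correlation of a set $A$ is $\mathbf E_{\mathcal D}[x^A]=\sum_iw_i\mu_i^A$. The mixture is *$d$-wise uniform* if this is zero whenever $1\le|A|\le d$.

**The Hidden Distance.** We define
$$Q=\big(Tw^{-(t-1)/t}\big)^{1/(2t-1)},\qquad R=R_t(T,w)=\min\{T,\ w^{-1/t},\ Q\}.$$

**Statistical Queries.** An SQ algorithm [Kea98, FGR+17] adaptively chooses functions $\phi:\{-1,1\}^n\to[-1,1]$ and tolerances $\tau>0$. For each, an oracle returns a number within $\tau$ of $\mathbf E_{\mathcal D}[\phi]$. The algorithm may be randomized, and it knows $n$, $T$ and the weight parameter. It has *cost* at most $C$ if $\sum\tau^{-2}\le C$ on every run, the sum being over its queries. Up to logarithms, this counts the evaluations needed to answer the queries by sampling.

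**Planted Copies.** A *planted copy* of a mixture on $\{-1,1\}^m$ is a mixture on $\{-1,1\}^n$ obtained as follows. Place the $m$ coordinates by a uniformly random injection $\iota:[m]\to[n]$, and multiply them by uniformly random signs $\sigma\in\{-1,1\}^m$. Both choices are made once. The remaining coordinates are uniform in every component.

**A Formal Statement of our Results.** The first theorem determines how far away a component can hide.

**Theorem 1 (Hiding a center)**

1. *There are an integer $m$ with $2^{-22}t^{-4}R\le m\le T$ and a $(2t+1)$-wise uniform mixture of at most $T$ product distributions on $\{-1,1\}^m$ with the following properties. The first component has $\mu_1=\mathbf 1$ and $w_1\ge w$. Every coordinate of every other center is at most $3/4$. All weights are at least $\min\{w,1/(2T)\}$.*
2. *In every $2t$-wise uniform mixture of at most $T$ binary product distributions, in any dimension, $\|\mu_i\|^2\le140\,t^3R$ whenever $w_i\ge w$.*

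In part 1, $\mu_1$ is at squared distance at least $m/16$ from every other center. The test $\langle\mu_1,x\rangle>7m/8$ always accepts $D_1$, and accepts any other component with probability at most $e^{-m/128}$. The next theorem shows that such a test is hard to find.

**Theorem 2 (Lower bound)** *Take a $(2t+1)$-wise uniform mixture on $\{-1,1\}^m$ with $\mu_1=\mathbf 1$, such as that of Theorem 1. Let $\mathcal D$ be a planted copy in dimension $n\ge200m$. There is a valid oracle for which every SQ algorithm of cost at most $\frac1{10}(n/m)^{2t+2}$ satisfies the following, with probabilities taken over the planting and the algorithm's coins.*

1. *If it outputs a subspace $\mathcal K$ of dimension at most $n/20$, then with probability at least $4/5$, the planted center has $\mathrm{dist}(\mu_1,\mathcal K)^2\ge m/2$.*
2. *If it outputs a classifier $\psi:\{-1,1\}^n\to\{0,1\}$, then with probability at least $4/5$, we have $|\mathbf E_{D_1}\psi-\mathbf E_{\mathcal D'}\psi|<1/2$. Here $\mathcal D'$ is the normalized mixture of the other components.*

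**Theorem 3 (Spanning centers)** *Let $t\ge2$, and let $\mathcal D$ be any mixture of at most $T$ product distributions on $\{-1,1\}^n$. Algorithm* RESIDUAL-SUBSPACE *has SQ cost $n^{2t}(T/w)^{O(t)}$. It outputs a subspace $\mathcal K$ of dimension $(T/w)^{O(t)}$ such that*
$$\mathrm{dist}(\mu_i,\mathcal K)^2\le600\,t^3R\qquad\text{whenever }w_i\ge w.$$
*Run on samples, it succeeds with probability at least $1-1/n$, using two eigendecompositions and $n^{2t}(T/w)^{O(t)}\log n$ further arithmetic operations.*

Together these theorems identify the exponent of $n$. Fix $t\ge2$, $T$ and $w$, and consider a target squared error $\mathcal E$ with
$$600\,t^3R_t(T,w)\le\mathcal E<2^{-23}t^{-4}R_{t-1}(T,w).$$
Then the SQ cost of reaching error $\mathcal E$ with at most $n/20$ dimensions is $\Theta(n^{2t})$ as $n\to\infty$. This range is nonempty for large $T$ when $w=T^{-c}$ with $c\in(0,2t)$ fixed.

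**Corollary 4 (Linear spread is necessary)** *Fix $a\ge1$ and $\beta>0$. No SQ algorithm of cost $(nT/w_{\min})^a$ outputs, with probability $1/2$ on every mixture of $T$ binary product distributions with $n\ge200T$, a subspace of dimension at most $n/20$ within squared distance $T^{1-\beta}\log^a(n/w_{\min})$ of all centers. This remains true under the promise that every two centers differ by at least $cT^{-2}$ on at least $cT$ coordinates, where $c>0$ depends only on $a$.*

The same proof rules out error $o(T)$. Theorem 3 with $t=2$ gives error $O(T)$ at polynomial cost, with output dimension independent of $n$.

**A Note on Sample Complexity.** The obstacle is computational, as a standard argument shows.

**Proposition 5** *Given $O(n/w^2)$ samples from a mixture of at most $T$ binary product distributions, and unlimited time, one can find with probability $9/10$ a subspace of dimension at most $T$ within squared distance $8\ln(16/w)$ of every center of weight at least $w$.*

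On the instances used for Corollary 4, this error is $O(\log T)$.

## 3 The Construction and Algorithm RESIDUAL-SUBSPACE

The construction takes an integer $L\ge1$ and a power of two $b\ge1$. Put
$$m=Lb,\qquad N=2t,\qquad h=\frac1{256\,t^2L\sqrt b},\qquad\text{and assume } w\le(h/4)^{N}. \tag{1}$$

**Construction** HIDDEN-CENTER$(t,L,b,w)$:

**Step 1: Choose a Code.** Divide the coordinates into blocks $B_1,\dots,B_L$ of size $b$. If $b=1$, let $\mathcal H=\{-1,1\}$. Otherwise identify each block with $\mathbf F_b$, and let $\mathcal H$ be the multiset of the $2b^t$ words
$$c^z=(-1)^{\alpha_0+\mathrm{Tr}(\alpha_1z+\alpha_2z^3+\dots+\alpha_tz^{2t-1}+z^{2t+1})}\qquad(z\in\mathbf F_b),$$
where $\alpha_0\in\mathbf F_2$ and $\alpha_1,\dots,\alpha_t\in\mathbf F_b$.

**Step 2: Choose Nodes.** For $k\in[L]$ and $j\in[N]$, set
$$\xi_j=\cos\frac{(2j-1)\pi}{2N},\qquad h_k=h\Big(1+\frac{k}{N^2L}\Big),\qquad\lambda_{kj}=h_k\xi_j .$$
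Let $\ell_{k1},\dots,\ell_{kN}$ be the Lagrange polynomials of degree $N-1$ for the nodes $\lambda_{k1},\dots,\lambda_{kN}$.

**Step 3: Compute Tilts.** Define a linear functional $\Phi$ on polynomials, and numbers $\gamma_{kj}$, by
$$\Phi(q)=-w\int_0^1q-w\int_0^{-1}q-\frac{1-2w}{NL}\sum_{k,j}\int_0^{\lambda_{kj}}q,\qquad\gamma_{kj}=\frac{2NL}{1-2w}\,\Phi(\ell_{kj}).$$

**Step 4: Output.** Two *rare* components have centers $\mu_1=\mathbf 1$ and $\mu_2=-\mathbf 1$, and weight $w$ each. For each $k$, $j$ and $c\in\mathcal H$ there is a *helper* component. Its center is $\lambda_{kj}\mathbf 1$, plus $c/2$ on the block $B_k$. Its weight is
$$\frac{1-2w}{NL|\mathcal H|}\Big(1+\gamma_{kj}\sum_fc^f\Big).$$

We now turn to the algorithm. It first finds a subspace that explains the centers outside a small, unknown set of coordinates. It then subtracts the explained part and looks for correlations in what remains. The parameters are
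$$\delta=w/6,\qquad\nu=36T/w,\qquad\epsilon=\nu^{-2t-1},\qquad\eta=\epsilon/(6t).$$
We write $\mathrm{clip}(s)$ for the point of $[-1,1]$ nearest to $s$. We assume $n>T$, since otherwise we may output $\mathbf R^n$.

**Algorithm** RESIDUAL-SUBSPACE:

**Step 1: Estimate Second Moments.** Query the entries of $\Sigma=\mathbf E_{\mathcal D}[xx^{\mathsf T}]$ with tolerance $\delta/n$. This gives a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\delta$.

**Step 2: Correct the Diagonal.** Let $\Pi$ project onto the orthogonal complement of the top $T$ eigenvectors of $\hat\Sigma$, and put $G=\hat\Sigma-\mathrm{diag}(\Pi\hat\Sigma\Pi)$. Let $\mathcal K_0$ be spanned by the eigenvectors of $G$ with eigenvalue above $3\delta$. Let $P$ project onto $\mathcal K_0$.

**Step 3: Form Residuals.** Let $J_0=\{f:\|Pe_f\|>\eta\}$. For $f\notin J_0$ and $x\in[-1,1]^n$, define
$$y^f(x)=\tfrac12\big(x^f-\mathrm{clip}((Px)^f)\big),\qquad z^f(x)=\min\big\{1,\ |(Px)^f-\mathrm{clip}((Px)^f)|\big\}.$$

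**Step 4: Test.** The *tests* are the functions $z^f$ for $f\notin J_0$, and the products $y^A$ for $A$ disjoint from $J_0$ with $|A|\in\{2,2t\}$. Query each with tolerance $\epsilon/6$. If the answer exceeds $2\epsilon/3$ in absolute value, *flag* $f$, or all coordinates of $A$, respectively.

**Step 5: Output.** Let $J$ consist of $J_0$ and the flagged coordinates. Output $\mathcal K=\mathcal K_0+\mathrm{span}\{e_f:f\in J\}$.

## 4 Analysis of the Construction and the Algorithm

**Notation.** We write $u|_S$ for the restriction of a vector $u$ to a set $S$ of coordinates, and $I_S$ for the projection onto those coordinates. We put $\Gamma=16t^2$.

**Proof Structure.** Section 4.1 verifies the construction. Section 4.2 bounds the hidden distance, in a form that tolerates small nonzero correlations. Section 4.3 analyzes the steps of the algorithm, so that this bound can be applied to its residuals. Section 4.4 combines these results and proves the SQ lower bound.

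### 4.1 The Hidden-Center Mixture

**Lemma 6** *The uniform distribution on $\mathcal H$ is $(2t+1)$-wise uniform and invariant under negation. Every $c\in\mathcal H$ has $|\sum_fc^f|\le2t\sqrt b$.*

**Proof:** The case $b=1$ is immediate, so let $b\ge2$. Changing $\alpha_0$ negates a word.

Let $1\le|A|\le2t+1$. The average of $c^A$ is zero unless $|A|$ is even and $\sum_{z\in A}z^a=0$ for all odd $a<2t$. In that event, repeated squaring gives $\sum_{z\in A}z^a=0$ for all $0\le a\le2t$. This is impossible, since the corresponding Vandermonde matrix has independent columns.

The last claim is Weil's bound [LN97, Theorem 5.38]: if $g\in\mathbf F_b[z]$ has odd degree $d$, then $|\sum_z(-1)^{\mathrm{Tr}\,g(z)}|\le(d-1)\sqrt b$. □

**Lemma 7** *For all $k$ and $j$, $|\gamma_{kj}|\le1/(8t\sqrt b)$.*

**Proof:** Let $C_a$ be the Chebyshev polynomial of degree $a$. By discrete orthogonality at the points $\xi_j$,
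$$\ell_{kj}(s)=\frac1N\Big(1+2\sum_{a=1}^{N-1}C_a(\xi_j)\,C_a(s/h_k)\Big).$$
All nodes lie in the interval $|s|\le h(1+N^{-2})\le5h/4$. On this interval, $|s|/h_k\le1+N^{-2}\le\cosh(\sqrt2/N)$. Hence $|C_a(s/h_k)|\le\cosh\sqrt2<2.2$, and $|\ell_{kj}(s)|\le5$.

On $[-1,1]$ we have $|C_a(s/h_k)|\le(2/h)^a$, so $|\ell_{kj}(s)|\le2(2/h)^{N-1}$. By (1),
$$|\Phi(\ell_{kj})|\le4w(2/h)^{N-1}+(1-2w)\tfrac{25}4h\le h+(1-2w)\tfrac{25}4h\le8h(1-2w).$$
Thus $|\gamma_{kj}|\le16NLh=1/(8t\sqrt b)$. □

**Lemma 8** *Under (1),* HIDDEN-CENTER *outputs a $(2t+1)$-wise uniform mixture with $4tLb^t+2$ components. Each helper has its center in $[-3/4,3/4]^m$ and weight at least $1/(8tLb^t)$.*

**Proof:** By Lemmas 6 and 7, the factor $1+\gamma_{kj}\sum_fc^f$ lies in $[3/4,5/4]$ and has average one over $\mathcal H$. So the weights sum to one and obey the stated bound. Helper coordinates are at most $1/2+5h/4\le3/4$ in absolute value.

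Let $|A|=a$ with $1\le a\le2t$, and fix $k$ and $j$. For the helper with word $c$,
$$\mu^A=\sum_{A'\subseteq A\cap B_k}2^{-|A'|}\lambda_{kj}^{a-|A'|}c^{A'} .$$
By Lemma 6, the average of $c^{A'}(1+\gamma_{kj}\sum_fc^f)$ is $1$ if $A'$ is empty, $\gamma_{kj}$ if $|A'|=1$, and $0$ otherwise. Therefore
$$\mathbf E[x^A]=w+(-1)^aw+\frac{1-2w}{NL}\sum_{k,j}\lambda_{kj}^a+\sum_k|A\cap B_k|\sum_j\Phi(\ell_{kj})\lambda_{kj}^{a-1}.$$
Since $a-1<N$, interpolation gives $\sum_j\lambda_{kj}^{a-1}\ell_{kj}(s)=s^{a-1}$ for every $k$. The last term is thus $\Phi(as^{a-1})$. By the definition of $\Phi$, it cancels the other terms.

It remains to treat $a=2t+1$. The nodes are symmetric about zero, so replacing $q(s)$ by $q(-s)$ negates $\Phi(q)$. Hence $\gamma_{k,N+1-j}=-\gamma_{kj}$. The helpers $(k,j,c)$ and $(k,N+1-j,-c)$ therefore have opposite centers and equal weights. The mixture is invariant under negation, and all its odd correlations vanish. □

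When the blocks are single coordinates, the same distribution has a representation in which all pairs of centers are spread.

**Lemma 9** *For $b=1$, the output is also a mixture of $2tm+2$ product distributions, namely the two rare components and $2tm$ components of equal weight. Every two of its centers differ by at least $2^{-11}t^{-5}m^{-2}$ on at least $m-2$ coordinates.*

**Proof:** The helpers $(k,j,1)$ and $(k,j,-1)$ differ in one coordinate, so their mixture is a product distribution. It has center $\lambda_{kj}\mathbf 1+\frac12\gamma_{kj}e_k$ and weight $(1-2w)/(2tm)$. Pairs involving a rare component differ by at least $1/4$ everywhere, so it suffices to separate the nodes.

For $j\ne j'$ we have $|\xi_j-\xi_{j'}|\ge2\sin\frac\pi N\sin\frac\pi{2N}\ge4/N^2$. Each $\lambda_{kj}$ is within $h/N^2$ of $h\xi_j$, so $|\lambda_{kj}-\lambda_{k'j'}|\ge2h/N^2$. For $k\ne k'$, the bound $|\xi_j|\ge\sin\frac{\pi}{2N}\ge1/N$ gives $|\lambda_{kj}-\lambda_{k'j}|\ge h/(N^3m)=2^{-11}t^{-5}m^{-2}$. □

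### 4.2 The Limit on the Hidden Distance

We first compare a power of a sum with its multilinear part.

**Lemma 10** *For every real vector $v$,*
$$\Big(\sum_fv^f\Big)^{2t}\le2\,(2t)!\sum_{|A|=2t}v^A+\Gamma^t\|v\|^{2t}.$$

**Proof:** Let $N=2t$, $p_a=\sum_f(v^f)^a$ and $u=2N\|v\|$. We use the classical identity
$$N!\sum_{|A|=N}v^A=\sum_{\pi\in S_N}\mathrm{sgn}(\pi)\prod_{\text{cycles }Z\text{ of }\pi}p_{|Z|}.$$
The identity permutation contributes $p_1^N$. At most $N^j$ permutations move exactly $j$ points, and $|p_a|\le\|v\|^a$ for $a\ge2$. So the remaining terms have total absolute value at most
$$\sum_{j=2}^N(u/2)^j|p_1|^{N-j}\le\tfrac12\max\{|p_1|,u\}^N\le\tfrac12(p_1^N+u^N).$$
The claim follows, as $u^N=\Gamma^t\|v\|^{2t}$. □

The next lemma is the main ingredient of both upper bounds.

**Lemma 11** *Let $r_1,\dots,r_T\in[-1,1]^S$, where $|S|\le\nu$ for some $\nu\ge1$. Let $w_1,\dots,w_T\ge0$ sum to one. Suppose that $|\sum_jw_jr_j^A|\le\epsilon$ for all $A\subseteq S$ with $|A|\in\{2,2t\}$, where $0\le\epsilon\le w/(2T\nu^{2t})$. Then $\|r_i\|^2\le140\,t^3R$ whenever $w_i\ge w$.*

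**Proof:** We treat the three terms of $R$ in turn.

**The bound $T$.** The matrix $\sum_jw_jr_jr_j^{\mathsf T}$ has rank at most $T$, and its off-diagonal entries are at most $\epsilon$ in absolute value. The coordinates with diagonal entry above $\nu\epsilon$ index a strictly diagonally dominant submatrix, so there are at most $T$ of them. If $w_i\ge w$, every other coordinate has $(r_i^f)^2\le\nu\epsilon/w$. Hence $\|r_i\|^2\le T+\nu^2\epsilon/w\le T+1$.

**The bound $w^{-1/t}$.** For a set $B\subseteq S$, define
$$s_j=\sum_{f\in B}(r_j^f)^2,\qquad o_{ij}=\sum_{f\in B}(r_i^f)^2(r_j^f)^2\le\min\{s_i,s_j\}.$$
Apply Lemma 10 to $v=(r_i^fr_j^f)_{f\in B}$, and average over $j$ with weights $w_j$. On the left, keep only the term $j=i$. For every index $i$ and every $B$, this gives
$$w_is_i^{2t}\le\Gamma^t\sum_jw_jo_{ij}^t+\zeta,\qquad\text{where }\zeta=2\nu^{2t}\epsilon\le1/T. \tag{2}$$
Take $B=S$. If $w_i\ge w$ and $s_i\ge1$, then $ws_i^{2t}\le2\Gamma^ts_i^t$. So $\|r_i\|^2\le32t^2w^{-1/t}$.

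**The bound $Q$.** We may assume $Q<T$, which forces $t\ge2$. Let $\alpha=1-1/t\ge1/2$. For a nonempty set $B$, put
$$V=\sum_jw_js_j^t,\qquad\Delta=\max_{f\in B}\sum_jw_j(r_j^f)^2s_j^{t-1}.$$
For every $i$ we have $\sum_jw_jo_{ij}^t\le\sum_jw_jo_{ij}s_j^{t-1}\le s_i\Delta$. If $s_i\ge1$, then (2) gives $w_is_i^{2t-1}\le\Gamma^t\Delta+1/T$. If $s_i<1$, then $w_is_i^{2t-1}\le w_i$. Summing over all $i$ and applying Jensen's inequality,
$$V^{1+\alpha}\le\sum_iw_is_i^{2t-1}\le T\Gamma^t\Delta+2 .$$
So whenever $V\ge4$, we have $\Delta\ge V^{1+\alpha}/(2T\Gamma^t)$.

Delete from $B$ a coordinate attaining $\Delta$. Since $(s-x)^t\le s^t-xs^{t-1}$ for $0\le x\le s$, this lowers $V$ by at least $\Delta$. By convexity, when $V\ge 4$ it raises $V^{-\alpha}$ by at least
$$\alpha V^{-1-\alpha}\Delta\ge\frac1{4T\Gamma^t}.$$

Start from $B=S$, and repeat until either $V<4$ or $\lceil Q\rceil$ coordinates have been deleted. For the final set $B$,
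$$V\le\max\big\{4,\ (4T\Gamma^t/Q)^{1/\alpha}\big\}\le16\,\Gamma^{2t}(T/Q)^{1/\alpha}.$$
The definition of $Q$ says that $(T/Q)^{1/\alpha}=wQ^{2t}$, and this number is at least one. Apply (2) once more, now using $o_{ij}\le s_j$. For $w_i\ge w$ we get
$$ws_i^{2t}\le\Gamma^tV+1\le17\,\Gamma^{3t}wQ^{2t}.$$
Thus $s_i\le17^{1/4}\Gamma^{3/2}Q\le130\,t^3Q$. The deleted coordinates add at most $\lceil Q\rceil\le2Q$ to $\|r_i\|^2$. □

**Remark.** In a $2t$-wise uniform mixture, the two heaviest centers are always within squared distance $O(t^2T^{1/t})$. To see this, relabel so that $w_1\ge w_2>0$ are the largest weights, and use (2) with $r_j=\mu_j$ and $\zeta=0$. The mixture has mean zero, so $w_1\max_f|\mu_1^f|\le1-w_1$. Hence $\sum_jw_jo_{ij}^t\le2(1-w_1)s_i^t\le2Tw_2s_i^t$. For $i=1,2$, this gives $\|\mu_i\|^2\le\Gamma(2T)^{1/t}$.

### 4.3 Working with Arbitrary Mixtures

An arbitrary mixture may have large correlations. We show that Step 2 accounts for the centers outside a set of at most $\nu$ coordinates. Write $\rho_j=(I-P)\mu_j$.

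**Lemma 12** *We have $\dim\mathcal K_0\le2\nu$ and $\sum_jw_j\|\rho_j\|^2\le3T$. Moreover, there is a set $E$ of at most $\nu$ coordinates with the following property. Whenever $w_i\ge w$, there is a vector $u$ with*
$$\mu_i-u\in\mathcal K_0,\qquad\|u|_{E^c}\|\le1,\qquad\|u\|\le\sqrt\nu .$$

**Proof:** Independence within components gives $\Sigma=M+\Psi$. Here $M=\sum_jw_j\mu_j\mu_j^{\mathsf T}$ has rank at most $T$, and $\Psi$ is diagonal with $0\preceq\Psi\preceq I$. So the $(T+1)$-st eigenvalue of $\hat\Sigma$ is at most $1+\delta$, and $0\preceq\Pi\Sigma\Pi\preceq(1+2\delta)I$. The matrix
$$Y=\Pi\Sigma\Pi-\Psi=\Pi M\Pi-(I-\Pi)\Psi-\Pi\Psi(I-\Pi)$$
therefore has norm at most $2$ and rank at most $3T$. Its trace norm is at most $6T$, and so $\sum_f|Y_{ff}|\le6T$.

Let $E=\{f:|Y_{ff}|>\delta\}$, so that $|E|\le6T/\delta=\nu$. Let $F=I_E\,\mathrm{diag}(Y)$. Since $\Sigma-\mathrm{diag}(\Pi\Sigma\Pi)=M-\mathrm{diag}(Y)$, we have
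$$\|G-(M-F)\|\le3\delta .$$
As $M-F$ has rank at most $T+\nu\le2\nu$, the bound on $\dim\mathcal K_0$ follows. Also $PGP\succeq0$ and $G\preceq PGP+3\delta I$. Using $6\delta=w$,
$$M\preceq PGP+wI+2I_E. \tag{3}$$
It follows that $(I-P)M(I-P)$ has norm at most $3$ and rank at most $T$. Its trace, which is $\sum_jw_j\|\rho_j\|^2$, is at most $3T$.

The right side of (3) is invertible, and equals $XX^{\mathsf T}$ for $X=[\,(PGP)^{1/2},\ \sqrt w\,I,\ \sqrt2\,I_E\,]$. If $w_i\ge w$, then $w\mu_i\mu_i^{\mathsf T}\preceq XX^{\mathsf T}$. Hence $g=\sqrt w\,X^{\mathsf T}(XX^{\mathsf T})^{-1}\mu_i$ has norm at most one, and $Xg=\sqrt w\,\mu_i$. Split $g=(g_1,g_2,g_3)$ according to the blocks of $X$, and take $u=g_2+\sqrt{2/w}\,I_Eg_3$. This vector has the stated properties, since $1+\sqrt{2/w}\le\sqrt\nu$. □

Next we show that the residuals behave like a product mixture with centers $y(\mu_j)$. Clipping keeps these centers bounded, as Lemma 11 requires.

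**Lemma 13** *For every test $\phi$, the answer in Step 4 is within $\epsilon/3$ of $\sum_jw_j\phi(\mu_j)$. Furthermore, $|J|\le2\nu/\eta^2+27T/\epsilon^2$.*

**Proof:** Let $x\sim D_j$ and $f\notin J_0$. The variance of $(Px)^f$ is at most $\|Pe_f\|^2\le\eta^2$. Replace $Px$ by the constant $P\mu_j$ in the definitions of Step 3. The expected absolute change is at most $\eta$ for $z^f$, and at most $\eta/2$ for $y^f$. All factors lie in $[-1,1]$, so it is at most $t\eta$ for $y^A$.

After the replacement, $z^f$ equals $z^f(\mu_j)$, and the factors of $y^A$ are independent with means $y^f(\mu_j)$. So $|\mathbf E_{D_j}\phi-\phi(\mu_j)|\le t\eta=\epsilon/6$ for every test. Adding the tolerance proves the first claim.

Since $\mu_j^f\in[-1,1]$, both $|y^f(\mu_j)|$ and $z^f(\mu_j)$ are at most $|\rho_j^f|$. A flagged coordinate therefore has $\sum_jw_j|\rho_j^f|>\epsilon/3$, and so $\sum_jw_j(\rho_j^f)^2>\epsilon^2/9$. By Lemma 12, at most $27T/\epsilon^2$ coordinates are flagged. Finally, $\sum_f\|Pe_f\|^2=\dim\mathcal K_0$, so $|J_0|\le2\nu/\eta^2$. □

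### 4.4 The Combined Analysis

**Proof:** (Of Theorem 1) Part 2 is Lemma 11 with $r_j=\mu_j$ and $\epsilon=0$.

For part 1, put $\kappa=2^{20}t^4$, $U=T/\kappa$ and $W=w^{-1/t}/\kappa$. If $\min\{U,W\}<1$, then $R<\kappa$, and we take $m=1$ with centers $\pm1$ of weight $1/2$.

Otherwise we look for $L,b\ge1$ with
$$Lb^t\le U,\qquad L^2b\le W.$$
The first inequality ensures that $4tLb^t+2\le T$, and the second is the assumption in (1). Real solutions are
$$(L,b)=\begin{cases}(U,\,1)&\text{if }U^2\le W,\\(1,\,W)&\text{if }W^t\le U,\\\big((W^t/U)^{1/(2t-1)},\ (U^2/W)^{1/(2t-1)}\big)&\text{otherwise.}\end{cases}$$
The product $Lb$ is respectively $U$, $W$ or $(UW^{t-1})^{1/(2t-1)}$, and each is at least $R/\kappa$. Round $L$ down to an integer and $b$ down to a power of two. Then $R/(4\kappa)\le Lb\le T$, and Lemma 8 gives the mixture. □

**Proof:** (Of Theorem 2) Consider two distributions on $\{-1,1\}^m$, and let $M_A$ be the difference between their correlations on $A$. Suppose that $|M_A|\le K$ for all $A$, and that $M_A=0$ for $|A|<d$. Plant both with the same $\iota$ and $\sigma$. For a function $\phi$ bounded by one, with Fourier coefficients $\hat\phi$, the two expectations of $\phi$ differ by
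$$Z=\sum_{A\subseteq[m]}M_A\,\sigma^A\,\hat\phi(\iota(A)).$$
The signs $\sigma^A$ are orthonormal, and a fixed set $B$ lies in the image of $\iota$ with probability at most $(m/n)^{|B|}$. By Parseval's identity,
$$\mathbf E[Z^2]\le K^2\sum_{|B|\ge d}(m/n)^{|B|}\hat\phi(B)^2\le K^2(m/n)^d. \tag{4}$$

Let the oracle return the expectation under the uniform distribution whenever this is a valid answer, and the true expectation otherwise. Fix the algorithm's coins, and consider the *reference run*, in which every answer is the uniform expectation. Its queries and output do not depend on the planting.

Apply (4) to the mixture and the uniform distribution, with $K=1$ and $d=2t+2$. A reference answer of tolerance $\tau$ is invalid with probability at most $\tau^{-2}(m/n)^{2t+2}$. Summing over the queries, the actual run equals the reference run with probability at least $9/10$.

If the reference output is a subspace $\mathcal K$, then $\mathbf E[\mu_1\mu_1^{\mathsf T}]=(m/n)I$ shows that the projection of $\mu_1$ onto $\mathcal K$ has expected squared norm at most $m/20$. This squared norm exceeds $m/2$ with probability at most $1/10$. Since $\|\mu_1\|^2=m$, part 1 follows.

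If the reference output is a classifier, apply (4) to $D_1$ and $\mathcal D'$, with $K=2$ and $d=1$. The two expectations differ by $1/2$ or more with probability at most $16m/n<1/10$. Part 2 follows. □

**Proof:** (Of Theorem 3) Lemmas 12 and 13 give $\dim\mathcal K=(T/w)^{O(t)}$. Step 1 has cost at most $n^4/\delta^2$, and Step 4 has cost $O(n^{2t}/\epsilon^2)$. To run on samples, answer Step 1 from $O(n^2\delta^{-2}\log n)$ samples and Step 4 from $O(t\epsilon^{-2}\log n)$ fresh ones. By Hoeffding's inequality, all answers are valid with probability at least $1-1/n$. Since $t\ge2$, the cost and the running time are as stated.

Now fix $i$ with $w_i\ge w$, and take $E$ and $u$ from Lemma 12. Let $S=E\setminus J$ and $r_j=y(\mu_j)|_S$. No test confined to $S$ raised a flag, so by Lemma 13 each such test has $|\sum_jw_j\phi(\mu_j)|\le\epsilon$. Our parameters satisfy $\epsilon\le w/(2T\nu^{2t})$. Lemma 11 therefore gives
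$$\|r_i\|^2\le140\,t^3R .$$

Let $f\in S$. The test $z^f$ shows that $z^f(\mu_i)\le\epsilon/w<1$, and hence $|\rho_i^f-2r_i^f|\le\epsilon/w$. Also $\rho_i=u-Pu$, so $|u^f-\rho_i^f|=|\langle Pe_f,u\rangle|\le\eta\sqrt\nu$. Thus
$$\|u|_S\|\le2\|r_i\|+\sqrt\nu\,\big(\epsilon/w+\eta\sqrt\nu\big)\le2\|r_i\|+1 .$$
The subspace $\mathcal K$ contains $\mu_i-u$ and every vector supported on $J$. So
$$\mathrm{dist}(\mu_i,\mathcal K)\le\|u|_{E^c}\|+\|u|_S\|\le2+2\sqrt{140\,t^3R}.$$
Since $t^3R\ge8$, the square of the right side is at most $600\,t^3R$. □

**Proof:** (Of Corollary 4) Let $t=\lceil3a\rceil$ and let $m$ be large. Take the mixture of Lemma 9 with $w=(1024\,t^2m)^{-2t}$. It has $T=2tm+2$ and $w_{\min}=w$, and it satisfies the promise. Plant it in dimension $n=1/w$.

We have $n\ge200T$ and $m\le\sqrt n$, so the allowed cost is at most $n^{3a}\le n^t\le\frac1{10}(n/m)^{2t+2}$. By Theorem 2, the squared error is at least $m/2=\Omega_a(T)$ with probability at least $4/5$. Hence the same holds for some fixed planting. But $\log(n/w_{\min})=O_a(\log T)$, so the required error is $o(T)$. □

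In this example $\mu_2=-\mu_1$. So the subspace also loses at least half of the squared distance between these two centers, although their difference is spread evenly over $\Omega_a(T)$ coordinates.

**Proof:** (Of Proposition 5) Let $\theta=\sqrt{2\ln(16/w)}$. For every unit vector $v$, Hoeffding's inequality gives $\Pr_{D_j}[|\langle v,x-\mu_j\rangle|>\theta]\le w/8$. The sets $H_v=\{x:|\langle v,x\rangle|>\theta\}$ have VC dimension $O(n)$. So with probability $9/10$, a sample of size $O(n/w^2)$ estimates all their probabilities to within $w/8$.

Output any subspace $\mathcal K$ of dimension at most $T$ such that $H_v$ has empirical probability at most $w/4$ for every unit $v\perp\mathcal K$. The span of the centers is one such subspace. Suppose that $w_i\ge w$ and $\mathrm{dist}(\mu_i,\mathcal K)>2\theta$. Then some unit $v\perp\mathcal K$ has $\langle v,\mu_i\rangle>2\theta$. The set $H_v$ has probability at least $7w/8$, and so empirical probability at least $3w/4$, a contradiction. □
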